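\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TT}{\mathbb{R}^d/\mathbb{R}\mathbf{1}}
\newcommand{\dtr}{d_{\rm tr}}
\newcommand{\ul}{\underline}
\DeclareMathOperator{\tdet}{tdet}

\title{The Best-fit Tropical Linear Space to a Gaussian Distribution at Every Variance, and to Gaussian Mixtures of Small Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the tropical linear space of a given dimension that best fits an isotropic Gaussian distribution over the tropical projective torus $\TT$. Miura and Yoshida bounded the expected residual by $2\sigma\sqrt{2\log d}$ for every Stiefel tropical linear space through the mean. They conjectured that, for mean zero and $\sigma\to0$, the space with Pl\"ucker vector $0$ is optimal. We prove that it is the unique optimum for every $\sigma>0$, in every dimension, among all tropical linear spaces. We give the exact minimum and a quadratic stability bound, and deduce that the best fit to a sample is $\sqrt n$-consistent. The main tool is an Anderson-type inequality: under any Schur-concave density, dilating a tropical linear space makes the residual stochastically larger. We also find the limits of the best fit, and the sharp constant in the residual, for mixtures with centers in general position and variance tending to zero. This is done for two Gaussians in every positive dimension, and for up to $d-1$ Gaussians in the case of hyperplanes.
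\end{abstract}

\section{Introduction}

Principal component analysis (PCA) summarizes a data set by the affine subspace of a given dimension that lies closest to it. For data defined only up to adding a constant to all coordinates, the natural ambient space is the tropical projective torus $\TT$ with its tropical metric. Yoshida, Zhang and Zhang \cite{YZZ} carried PCA over to this setting in two ways, fitting either (i) a tropical polytope or (ii) a Stiefel tropical linear space in the sense of Fink and Rinc\'on \cite{FR}. Approach (i) was developed for phylogenetic trees in \cite{PYZ}. For approach (ii), Akian {\it et al.}\ \cite{AGQS} related the fitting of a hyperplane, with the largest residual as the loss, to mean payoff games.

Miura and Yoshida \cite{MY} asked what approach (ii) returns for Gaussian data. For $X\sim N(\mu,\sigma^2\mathbb I)$ and a Stiefel tropical linear space $L$ containing $\mu$, they proved
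\begin{equation}\label{eq:MY}
\EE[\dtr(X,L)]\le 2\sigma\sqrt{2\log d}
\end{equation}
\cite[Theorems 10, 13 and 15]{MY}. This bound does not distinguish between the spaces through $\mu$. They identified the best one as $\sigma\to0$ for $d=3$. For general $d$ and $\mu=0$, they conjectured that the space with all Pl\"ucker coordinates zero is best as $\sigma\to0$ \cite[Conjectures 6 and 7]{MY}, and they left its uniqueness open. For a mixture of two Gaussians they showed that the tropical line through two centers in general position is unique and again satisfies \eqref{eq:MY} \cite[Theorems 17 and 22]{MY}.

Two special cases are covered by earlier results in probability. If $L$ is a point, optimality of the mean follows from Anderson's inequality \cite{And}, or from its version for Schur-concave densities due to Marshall and Olkin \cite{MO}. For a fixed hyperplane and $\sigma\to0$, the question reduces to whether the expected gap between the two largest of $k$ normal variables decreases in $k$ \cite[Theorem 5]{MY}. Tsirelson \cite{Tsi} proved this for all distributions with increasing hazard rate. We know of no earlier solution in the intermediate dimensions, or at a fixed variance in any positive dimension. In positive dimension the neighborhoods of $L$ are in general not convex, and the candidates are in general not translates of one another.

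In this paper we solve the problem for all dimensions and all variances. The idea is to follow the dilates $tL$ and to differentiate the probability that $X$ lies within distance $r$ of $tL$. The derivative is a sum over pairs of adjacent bases of a matroid, and all its terms have the same sign. The same inequality, applied near each center, turns the fitting of a mixture into a finite problem about matroids.

Section \ref{sec:basics} collects the facts on tropical linear spaces that we need, and Section \ref{sec:best} defines the best fit to a distribution. Section \ref{sec:one} treats a single Gaussian. Section \ref{sec:two} treats two Gaussians, and Section \ref{sec:many} treats hyperplanes fitted to three or more.

\subsection{Contribution}
Let $Z_{(1)}\le\dots\le Z_{(d)}$ be the order statistics of $d$ independent standard normal variables. Our main result, Theorem \ref{thm:main}, sharpens \eqref{eq:MY} to the identity
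\[
\min_{\dim L=m-1}\EE[\dtr(X,L)]=\sigma\,\EE[Z_{(d)}-Z_{(m)}]\qquad(1\le m<d,\ \sigma>0).
\]
The minimum is over all tropical linear spaces, and it is attained only by the Stiefel tropical linear space with Pl\"ucker coordinates $p(B)=\sum_{i\in B}\mu_i$. This proves Conjectures 6 and 7 of \cite{MY} in a nonasymptotic form and answers the uniqueness question. The optimality holds for the whole distribution of the residual, and for all Schur-concave noise (Theorem \ref{thm:anderson}). The best fit to a sample converges to this space at rate $n^{-1/2}$ (Corollary \ref{cor:sample}). For mixtures, Theorems \ref{thm:two} and \ref{thm:many} give the sharp constant as $\sigma\to0$ and explicit matrices for the limiting best-fit spaces. They cover cases in which infinitely many spaces pass through all the centers.

\section{Basics of Tropical Linear Spaces}\label{sec:basics}

We use the max-plus convention and fix $1\le m<d$. Write $[d]=\{1,\dots,d\}$ and $x(B)=\sum_{i\in B}x_i$, and let $x_B$ be the restriction of $x\in\RR^d$ to $B$. We abbreviate $(B\setminus\{j\})\cup\{i\}$ to $B-j+i$. Subsets of $\TT$ are identified with their preimages in $\RR^d$.

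\begin{definition}[Tropical Metric]
For $x,y\in\RR^d$, let $\dtr(x,y)=\max_i(x_i-y_i)-\min_i(x_i-y_i)$.
\end{definition}

\begin{definition}[Tropical Pl\"ucker Vector]
A \emph{tropical Pl\"ucker vector}, or valuated matroid \cite{DW}, is a map $p:\binom{[d]}m\to\RR\cup\{-\infty\}$, not identically $-\infty$, with the following property. For all $B,B'$ and $i\in B'\setminus B$ there is $j\in B\setminus B'$ such that
\begin{equation}\label{eq:exch}
p(B)+p(B')\le p(B-j+i)+p(B'-i+j).
\end{equation}
We regard $p$ as defined up to an additive constant. Its \emph{support} is $\ul p=\{B:p(B)>-\infty\}$. For $x\in\RR^d$ we put $p^x(B)=p(B)-x(B)$, and $M_p(x)$ denotes the set of maximizers of $p^x$.
\end{definition}

We identify a matroid $M$ with its set of bases, and also with the Pl\"ucker vector equal to $0$ on $M$ and to $-\infty$ elsewhere. Thus the uniform matroid is the vector $0$. A matroid is \emph{loopless} if its bases cover $[d]$, and we call $p$ loopless if $\ul p$ is. For $t\ge0$, the vector $tp$ is obtained by multiplying the finite values of $p$ by $t$. In particular $0p=\ul p$.

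\begin{definition}[Tropical Linear Space]
The \emph{tropical linear space} $L_p$ consists of all $x\in\TT$ such that, for each $(m+1)$-subset $\tau\subseteq[d]$, at least two indices $i\in\tau$ maximize $p(\tau-i)+x_i$. We write $D_p(x)=\inf_{y\in L_p}\dtr(x,y)\in[0,\infty]$.
\end{definition}

For loopless $p$, the space $L_p$ has dimension $m-1$ in $\TT$. From the definition, $L_{p^\mu}=L_p-\mu$ and $L_{tp}=tL_p$ for $t>0$. Hence
\begin{equation}\label{eq:scale}
D_p(\mu+\sigma z)=\sigma D_{p^\mu/\sigma}(z)\qquad(\sigma>0).
\end{equation}

\begin{definition}[Stiefel Tropical Linear Space]
The tropical determinant of a square matrix $Q$ is $\tdet Q=\max_\pi\sum_kQ_{k,\pi(k)}$, where $\pi$ runs over permutations. For an $m\times d$ matrix $A$ over $\RR\cup\{-\infty\}$, let $p_A(B)=\tdet A_B$, where $A_B$ consists of the columns in $B$. Unless it is identically $-\infty$, this is a tropical Pl\"ucker vector, and $L_{p_A}$ is called a \emph{Stiefel tropical linear space} \cite{FR}.
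\end{definition}

The \emph{Gale order} on $m$-subsets is given by $\{b_1<\dots<b_m\}\le\{b'_1<\dots<b'_m\}$ if $b_k\le b_k'$ for all $k$. We use the following standard facts.

\begin{itemize}
\item[(F1)] The sets $\ul p$ and $M_p(x)$ are matroids. A set $B\in\ul p$ lies in $M_p(x)$ if and only if $p^x(B)\ge p^x(B-j+i)$ for all $j\in B$ and $i\notin B$ \cite[Section 5.2]{Mur}.
\item[(F2)] If $Q$ is a $d\times d$ matrix over $\RR\cup\{-\infty\}$ with zero diagonal and $M$ is a matroid, then $B\mapsto\max_{B'\in M}\tdet Q_{B',B}$ is a tropical Pl\"ucker vector. Here $Q_{B',B}$ has rows $B'$ and columns $B$. This is induction through a bipartite graph \cite[Section 5.2]{Mur}.
\item[(F3)] Every matroid has a least and a greatest basis in the Gale order \cite{Gale}.
\end{itemize}

The next lemma is a form of the Blue and Red Rules of Joswig, Sturmfels and Yu \cite{JSY}, written in the charts of Rinc\'on \cite{Rin}. It contains Speyer's criterion \cite{Spe} that $x\in L_p$ if and only if $M_p(x)$ is loopless. We include a proof for completeness.

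\begin{lemma}\label{lem:dist}
For every $p$ and $x$,
\begin{equation}\label{eq:dist}
D_p(x)=\max_Bp^x(B)-\min_{i\in[d]}\max_{B\ni i}p^x(B).
\end{equation}
Suppose that $p$ is loopless. For $B\in\ul p$, $i\notin B$ and $u\in\RR^B$, put
\[
T_i^{B}(u)=\max_{j\in B}\{u_j+p(B-j+i)-p(B)\}\in\RR .
\]
Then $B\in M_p(x)$ if and only if $x_i\ge T_i^B(x_B)$ for all $i\notin B$. In that case
\begin{equation}\label{eq:local}
D_p(x)=\max_{i\notin B}\,\bigl(x_i-T_i^B(x_B)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
If $i$ is a loop of $\ul p$ and $B\in\ul p$, then no $x$ satisfies the condition for $\tau=B+i$, and both sides of \eqref{eq:dist} are infinite. Now let $p$ be loopless. Then $T_i^B$ is finite by \eqref{eq:exch}. Put
\[
v_i=x_i-T_i^B(x_B)=p^x(B)-\max_{j\in B}p^x(B-j+i)\quad(i\notin B),\qquad v_j=0\quad(j\in B).
\]
The criterion for $B\in M_p(x)$ is (F1). Assume $B\in M_p(x)$. If $i\in B'\setminus B$, then \eqref{eq:exch} and the maximality of $B$ give $j\in B$ with $p^x(B')\le p^x(B-j+i)$. So the right sides of \eqref{eq:dist} and \eqref{eq:local} both equal $\max_iv_i$.

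Let $w=x-v$. By (F1), $B\in M_p(w)$, and every $i\notin B$ lies in some $B-j+i\in M_p(w)$. Given $\tau$ and $i\in\tau$, apply \eqref{eq:exch} to $\tau-i$ and a member of $M_p(w)$ containing $i$. This gives $j\in\tau-i$ with $p^w(\tau-j)\ge p^w(\tau-i)$. Hence $w\in L_p$, and $D_p(x)\le\dtr(x,w)=\max_iv_i$.

Conversely, let $y\in L_p$ and $i\notin B$. The condition for $\tau=B+i$ gives $j\in B$ with $p(B)+y_i\le p(B-j+i)+y_j$. Therefore $\dtr(x,y)\ge(x_i-y_i)-(x_j-y_j)\ge v_i$.
\end{proof}

\begin{example}\label{ex:basic}
For $p=0$, take for $B$ the positions of the $m$ smallest coordinates of $x$. Then \eqref{eq:local} gives $D_0(x)=x_{(d)}-x_{(m)}$. For $m=d-1$, put $\omega_j=p([d]-j)$. Then $L_p$ is the tropical hyperplane $H_\omega$, and $D_p(x)$ is the gap between the two largest entries of $\omega+x$.
\end{example}

Normalizing by $\max p=0$ makes the set $\mathcal P$ of tropical Pl\"ucker vectors a closed, hence compact, subset of $[-\infty,0]^{\binom{[d]}m}$. Convergence of Pl\"ucker vectors refers to this topology. By \eqref{eq:dist}, the map $p\mapsto D_p(x)\in[0,\infty]$ is continuous. Also by \eqref{eq:dist}, if $M_p(0)$ is loopless, then for each $x$,
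\begin{equation}\label{eq:limit}
D_{tp}(x)=D_{M_p(0)}(x)\quad\text{for all sufficiently large }t.
\end{equation}

\section{Best-fit Tropical Linear Space}\label{sec:best}

From now on $Z\sim N(0,\mathbb I)$ in $\RR^d$. Consider the mixture $\sum_{k=1}^lw_kN(\mu^k,\sigma^2\mathbb I)$, where $w_k>0$ and $\sum_kw_k=1$.

\begin{definition}[Best-fit Tropical Linear Space]\label{def:best}
The \emph{expected residual} of $p$ is
\[
R_\sigma(p)=\sum_{k=1}^lw_k\,\EE[D_p(\mu^k+\sigma Z)].
\]
The space $L_p$ is a \emph{best fit} if $p$ minimizes $R_\sigma$ over $\mathcal P$. A family $(p_\sigma)_{\sigma>0}$ in $\mathcal P$ is an \emph{asymptotic best fit} if $R_\sigma(p_\sigma)\le\inf_AR_\sigma(p_A)+o(\sigma)$ as $\sigma\to0$.
\end{definition}

\begin{remark}
A best fit exists, since $R_\sigma$ is lower semicontinuous by Fatou's lemma. Minimizers over all tropical linear spaces are asymptotic best fits, and so are minimizers over the Stiefel ones. Our results on mixtures therefore apply to both.
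\end{remark}

\begin{definition}[Gaussian Cost]
Let $\kappa(p)=\EE[D_p(Z)]$, which is finite exactly when $p$ is loopless. We write
\[
\kappa_{m,d}=\kappa(0)=\EE[Z_{(d)}-Z_{(m)}],\qquad g(k)=\kappa_{k-1,k}\quad(k\ge2),\qquad g(1)=\infty .
\]
\end{definition}

\begin{example}\label{ex:g}
By Example \ref{ex:basic}, the matroid $\{[d]-j:j\in S\}$ has cost $g(|S|)$. The first values are $g(2)=2/\sqrt\pi$ and $g(3)=3/(2\sqrt\pi)$ \cite[Lemma 3]{MY}.
\end{example}

\section{One Gaussian fitted by tropical linear spaces over $\TT$}\label{sec:one}

\subsection{Best-fit tropical hyperplanes}
We start with hyperplanes, where the mechanism can be seen in one calculation.

\begin{lemma}\label{lem:hyp}
Let $\omega\in\RR^d\setminus\RR\mathbf 1$ and $r>0$. Then $\PP(\dtr(Z,H_{t\omega})>r)$ is strictly increasing in $t\ge0$.
\end{lemma}

\begin{proof}
Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Splitting according to the position of the largest entry of $Z+t\omega$, the probability equals
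\[
\sum_i\int_\RR\varphi(u+r)\prod_{k\ne i}\Phi\bigl(u+t(\omega_i-\omega_k)\bigr)\,du .
\]
Differentiate in $t$, substitute $u=s-t\omega_i$, and use $\varphi(a+r)=\varphi(a)e^{-ra-r^2/2}$. Combining the terms $(i,j)$ and $(j,i)$ gives
\[
\sum_{i<j}(\omega_i-\omega_j)(e^{rt\omega_i}-e^{rt\omega_j})\int_\RR e^{-rs-r^2/2}\varphi(s-t\omega_i)\varphi(s-t\omega_j)\prod_{k\ne i,j}\Phi(s-t\omega_k)\,ds,
\]
which is positive for $t>0$.
\end{proof}

\subsection{Best-fit tropical linear spaces of any dimension}
In general, pairs of indices are replaced by pairs of \emph{adjacent} bases $B$ and $B'=B-j+i$ of $\ul p$. For such a pair and $t>0$, put
\[
\Delta=p(B')-p(B),\qquad J=[d]\setminus(B\cup B'),\qquad W_t=\{y\in L_{tp}:B,B'\in M_{tp}(y)\}\subset\RR^d .
\]
The set $W_t$ is symmetric in $B$ and $B'$. Since $(tp)^y(B)=(tp)^y(B')$ there,
\begin{equation}\label{eq:wall}
y_i-y_j=t\Delta\qquad\text{for }y\in W_t .
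\end{equation}
By Lemma \ref{lem:dist}, the map $y\mapsto y_B$ is injective on $W_t$, so Lebesgue measure on $\RR^B$ induces a measure $dy_B$ on $W_t$. By \eqref{eq:wall}, $y_{B'}$ is obtained from $y_B$ by translating one coordinate by a constant. Hence
\begin{equation}\label{eq:measure}
dy_B=dy_{B'}\quad\text{on }W_t .
\end{equation}
Below, a vector in $[0,r]^J$ is extended by zeros to $\RR^d$. If $J=\emptyset$, integration over $[0,r]^J$ means evaluation at $0$.

\begin{lemma}\label{lem:deriv}
Let $p$ be loopless and $r>0$. Let $\rho$ be continuous on $\RR^d$ with $0\le\rho(x)\le Ce^{-|x|}$. Then $F(t)=\int_{\{D_{tp}\le r\}}\rho(x)\,dx$ is continuous for $t\ge0$ and differentiable for $t>0$, with
\begin{equation}\label{eq:deriv}
-F'(t)=\sum_{(B,B'):\,\Delta>0}\Delta\int_{W_t}\int_{[0,r]^J}\bigl[\rho(y+s+re_j)-\rho(y+s+re_i)\bigr]\,ds\,dy_B .
\end{equation}
The sum is over the adjacent bases $B$, $B'=B-j+i$ of $\ul p$ with $\Delta>0$.
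\end{lemma}

\begin{proof}
For $B\in\ul p$ and $u\in\RR^B$, define $y=y^{B,t}(u)\in\RR^d$ by $y_B=u$ and
\begin{equation}\label{eq:chart}
y_i=\max_{j\in B:\ B-j+i\in\ul p}\bigl\{u_j+t\,(p(B-j+i)-p(B))\bigr\}\qquad(i\notin B).
\end{equation}
By Lemma \ref{lem:dist} for $tp$, this parametrizes $\{y\in L_{tp}:B\in M_{tp}(y)\}$. Moreover, the points $x$ with $B\in M_{tp}(x)$ and $D_{tp}(x)\le r$ are exactly the points $y^{B,t}(u)+s$ with $s\in[0,r]^{[d]\setminus B}$. Outside finitely many hyperplanes, $M_{tp}(x)$ has a single member. So Fubini's theorem gives
\[
F(t)=\sum_{B\in\ul p}\int_{\RR^B}G_B\bigl(y^{B,t}(u)\bigr)\,du,\qquad G_B(y)=\int_{[0,r]^{[d]\setminus B}}\rho(y+s)\,ds .
\]
The function $G_B$ is continuously differentiable in the coordinates $i\notin B$, with
\begin{equation}\label{eq:partial}
\partial_iG_B(y)=\int_{[0,r]^{[d]\setminus(B+i)}}\bigl[\rho(y+s+re_i)-\rho(y+s)\bigr]\,ds .
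\end{equation}
This is $O(e^{-|y_B|})$. Hence $t\mapsto G_B(y^{B,t}(u))$ is Lipschitz on $[0,\infty)$ with constant $O(e^{-|u|})$, and $F$ is continuous.

Fix $t>0$. For almost every $u$, each maximum in \eqref{eq:chart} is attained by a single $j$, and then $\partial y_i/\partial t=p(B-j+i)-p(B)$. The index $j$ attains the maximum for $y_i$ exactly when $B-j+i\in M_{tp}(y)$, that is, when $y$ lies in the set $W_t$ of the pair $(B,B-j+i)$. Dominated convergence now gives
\[
F'(t)=\sum_{(B,B')}\Delta\int_{W_t}\partial_iG_B(y)\,dy_B ,
\]
where the sum is over all ordered pairs of adjacent bases. Reversing a pair changes the sign of $\Delta$, exchanges $i$ and $j$, and preserves $W_t$ and $J$. By \eqref{eq:measure}, a pair and its reverse together contribute
\[
\Delta\int_{W_t}\bigl[\partial_iG_B(y)-\partial_jG_{B'}(y)\bigr]\,dy_B .
\]
After inserting \eqref{eq:partial}, the terms $\rho(y+s)$ cancel, and \eqref{eq:deriv} follows.
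\end{proof}

A function $\rho$ is \emph{Schur-concave} if $\rho(x)\ge\rho(x')$ whenever $x$ is a convex combination of coordinate permutations of $x'$. Every permutation-invariant log-concave density has this property. Examples are the densities of i.i.d.\ normal, Laplace, logistic or uniform coordinates.

\begin{theorem}\label{thm:anderson}
Let $X$ have a Schur-concave density on $\RR^d$, let $p$ be a tropical Pl\"ucker vector, and let $r>0$. Then $\PP(D_{tp}(X)\le r)$ is nonincreasing in $t\ge0$, and
\begin{equation}\label{eq:chain}
\PP\bigl(D_{M_p(0)}(X)\le r\bigr)\le\PP\bigl(D_p(X)\le r\bigr)\le\PP\bigl(D_{\ul p}(X)\le r\bigr)\le\PP\bigl(X_{(d)}-X_{(m)}\le r\bigr).
\end{equation}
\end{theorem}

\begin{proof}
We may assume that $p$ is loopless, since otherwise all the distances involved are infinite. Suppose first that the density $\rho$ is as in Lemma \ref{lem:deriv}. In each term of \eqref{eq:deriv} we have $y_i>y_j$ by \eqref{eq:wall}. So $(y_i,y_j+r)$ is a convex combination of $(y_i+r,y_j)$ and $(y_j,y_i+r)$. Since $s_i=s_j=0$, Schur-concavity makes every bracket in \eqref{eq:deriv} nonnegative. Thus $F$ is nonincreasing.

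For general $\rho$, let $\rho_n$ be the convolution of the Schur-concave function $\min(\rho,n)\mathbf 1_{[-n,n]^d}$ with the density of $N(0,n^{-1}\mathbb I)$. A convolution of Schur-concave functions is Schur-concave \cite[Theorem 2.1]{MO}. So the previous paragraph applies to $\rho_n$. As $\rho_n\to\rho$ in $L^1$, the monotonicity holds for $\rho$.

Comparing $t=1$ with $t=0$ gives the second inequality in \eqref{eq:chain}. The first is trivial if $M_p(0)$ has a loop, and otherwise follows from \eqref{eq:limit} by letting $t\to\infty$. For the third, let $M=\ul p$ and put
\begin{equation}\label{eq:corank}
q_M(B)=-\min_{B'\in M}|B\setminus B'|.
\end{equation}
This is a tropical Pl\"ucker vector by (F2), with all off-diagonal entries of $Q$ equal to $-1$. Its support is the uniform matroid, and $M_{q_M}(0)=M$. The first two inequalities for $q_M$, together with Example \ref{ex:basic}, give the third inequality for $p$.
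\end{proof}

\begin{remark}
For $m=1$ the space $L_p$ is a point, and Theorem \ref{thm:anderson} is contained in \cite{MO}. The use of dilations is suggested by Anderson's theorem \cite{And} and by the monotonicity formula for minimal submanifolds. Here the symmetry of $W_t$ and \eqref{eq:measure} take the place of stationarity.
\end{remark}

For the Gaussian density the inequality is strict, in a quantitative way.

\begin{lemma}\label{lem:strict}
There is $c>0$, depending only on $d$, with the following property. If $p$ is loopless and $\theta=\max_{B\in\ul p}p(B)-\min_{B\in\ul p}p(B)$, then
\[
\kappa(M_p(0))\ge\kappa(p)\ge\kappa(\ul p)+c\min(1,\theta)^2 .
\]
In particular, $\kappa(M_p(0))>\kappa(\ul p)$ unless $M_p(0)=\ul p$.
\end{lemma}

\begin{proof}
Let $F_r(t)=\PP(D_{tp}(Z)\le r)$, so that $\kappa(tp)=\int_0^\infty(1-F_r(t))\,dr$. Theorem \ref{thm:anderson} gives the first inequality. It also gives $\kappa(p)\ge\kappa(p/\theta)$ for $\theta>1$, so we may assume $0<\theta\le1$.

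Any two bases of $\ul p$ are joined by at most $m$ exchanges. So some adjacent pair $B$, $B'=B-j+i$ has $\Delta\ge\theta/m$. Let $0<t\le1$ and $1\le r\le2$. Consider the unit box of all $u\in\RR^B$ with $u_j\in[2,3]$ and $u_k\in[-1,0]$ for $k\in B-j$. On this box the index $j$ attains the maximum \eqref{eq:chart} for $y_i$, so $y=y^{B,t}(u)\in W_t$. All coordinates of $y$ lie in $[-2,4]$. For the standard Gaussian density $\rho$ and $s\in[0,1]^J$, equation \eqref{eq:wall} shows that the bracket in \eqref{eq:deriv} is
\[
\rho(y+s)\,e^{-r^2/2-ry_i}\,(e^{rt\Delta}-1)\ge c_1t\Delta ,
\]
where $c_1>0$ depends only on $d$. All other contributions to \eqref{eq:deriv} are nonnegative. Hence $-F_r'(t)\ge c_1t\theta^2/d^2$, and
\[
\kappa(p)-\kappa(\ul p)\ge\int_1^2\bigl(F_r(0)-F_r(1)\bigr)\,dr\ge\frac{c_1\theta^2}{2d^2}.\qedhere
\]
\end{proof}

Write $\|p\|=\max_Bp(B)-\min_Bp(B)\in[0,\infty]$, where $B$ now runs over all $m$-subsets. Let $p_\mu(B)=\mu(B)$. This is the Pl\"ucker vector of the $m\times d$ matrix all of whose rows equal $\mu$. Note that $\|p^\mu\|=0$ if and only if $p=p_\mu$ up to a constant.

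\begin{theorem}\label{thm:main}
There is $c_d>0$, depending only on $d$, such that the following holds. Let $1\le m<d$, $\sigma>0$ and $X\sim N(\mu,\sigma^2\mathbb I)$. Then $\EE[D_{p_\mu}(X)]=\sigma\kappa_{m,d}$, and every tropical Pl\"ucker vector $p$ satisfies
\[
\EE[D_p(X)]\ge\sigma\kappa_{m,d}+c_d\,\sigma\min\Bigl(1,\frac{\|p^\mu\|}{\sigma}\Bigr)^2 .
\]
Thus the Stiefel tropical linear space $L_{p_\mu}=\mu+L_0$ is the unique best fit of dimension $m-1$.
\end{theorem}

\begin{proof}
By \eqref{eq:scale} we may take $\mu=0$ and $\sigma=1$. The equality is Example \ref{ex:basic}. If $p$ is not loopless, its cost is infinite. If all coordinates of $p$ are finite, the inequality is Lemma \ref{lem:strict}. In the remaining case $M=\ul p$ is loopless and not uniform. Lemma \ref{lem:strict}, applied to $p$ and to the vector $q_M$ of \eqref{eq:corank}, gives
\[
\kappa(p)\ge\kappa(M)\ge\kappa(q_M)\ge\kappa_{m,d}+c,
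\]
because $\|q_M\|\ge1$.
\end{proof}

\begin{corollary}\label{cor:conj}
Conjectures 6 and 7 of \cite{MY} hold. More precisely, $g(k)$ is strictly decreasing, and for every $\sigma>0$ the quantity $\EE[\dtr(\sigma Z,L_p)]/\sigma$ is minimized only by $p=0$.
\end{corollary}

\begin{proof}
The second assertion is Theorem \ref{thm:main}. For $k\ge2$, apply it with $d=k+1$ and $m=k$ to the matroid of Example \ref{ex:g} with $S=[k]$. This gives $g(k)>g(k+1)$.
\end{proof}

As noted in the introduction, the monotonicity of $g$ also follows from \cite{Tsi}.

\begin{remark}
Classical estimates for normal order statistics \cite{DN} show how Theorem \ref{thm:main} compares with \eqref{eq:MY} as $d\to\infty$. For fixed $m$ we have $\kappa_{m,d}\sim2\sqrt{2\log d}$, so no tropical linear space improves on the leading term of \eqref{eq:MY}. If $m/d\to\alpha\in(0,1)$, then $\kappa_{m,d}\sim\sqrt{2\log d}$. For hyperplanes, $\kappa_{d-1,d}\sim1/\sqrt{2\log d}$.
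\end{remark}

Next we pass from the distribution to a sample, keeping $\sigma$ fixed.

\begin{corollary}\label{cor:sample}
Let $X^{(1)},X^{(2)},\dots$ be independent with law $N(\mu,\sigma^2\mathbb I)$. Let $\hat p_n$ be a measurable choice of Pl\"ucker vector with
\[
\sum_{a=1}^nD_{\hat p_n}(X^{(a)})\le\sum_{a=1}^nD_{p_\mu}(X^{(a)}).
\]
For instance, $\hat p_n$ may be a best fit to the sample, among the Stiefel or among all tropical linear spaces. Then $\|\hat p_n^{\,\mu}\|\to0$ almost surely, and $\|\hat p_n^{\,\mu}\|=O_{\PP}(n^{-1/2})$.
\end{corollary}

\begin{proof}
For loopless $p$, the function $D_p$ is $1$-Lipschitz for $\dtr$, hence $2$-Lipschitz for the Euclidean norm. Almost surely the empirical measure converges weakly and its first absolute moment converges. It therefore converges in the Wasserstein distance $W_1$ \cite[Theorem 6.9]{Vil}. So $n^{-1}\sum_aD_p(X^{(a)})\to\EE[D_p(X)]$ uniformly over loopless $p$. It follows that $R_\sigma(\hat p_n)\to\sigma\kappa_{m,d}$, and Theorem \ref{thm:main} gives the first assertion.

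For the rate we use the following standard result \cite[Theorem 5.52 and the proof of Corollary 5.53]{vdV}. Suppose that a loss is Lipschitz in a finite-dimensional parameter, uniformly in the observation, and that the expected loss grows at least quadratically near its minimizer. Then a consistent estimator whose empirical loss is at most that of the minimizer has error $O_\PP(n^{-1/2})$. Here \eqref{eq:dist} gives $|D_p(x)-D_q(x)|\le2\max_B|p(B)-q(B)|$ for finite $p$ and $q$, and Theorem \ref{thm:main} gives the quadratic growth.
\end{proof}

\section{Mixture of two Gaussians fitted by tropical linear spaces of any dimension over $\TT$}\label{sec:two}

Let $2\le m<d$, and let the centers be $\mu^1=\mu$ and $\mu^2=\nu$. As in \cite{MY}, we assume that they are in \emph{general position}, meaning that $\delta=\nu-\mu$ has distinct entries. We number the coordinates so that $\delta_1<\dots<\delta_d$.

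\subsection{Deterministic setting: the matroids at two given points}
The local shape of $L_p$ at a point $x$ is described by $M_p(x)$. We determine how large the matroids at $\mu$ and $\nu$ can be simultaneously. For $I=\{i_1<\dots<i_m\}$, let
\[
M_{\ge I}=\{B:B\ge I\},\qquad M_{\le I}=\{B:B\le I\}.
\]
These are Schubert matroids, and below we use the usual encoding of their bases by lattice paths \cite{BMN}. The first is loopless exactly when $1\in I$, and the second exactly when $d\in I$.

\begin{lemma}\label{lem:gale}
For every $p$ there is $I$ with $M_p(\mu)\subseteq M_{\ge I}$ and $M_p(\nu)\subseteq M_{\le I}$.
\end{lemma}

\begin{proof}
Let $x_s=\mu+s\delta$. Choose $0=s_0<\dots<s_N=1$ so that the convex piecewise linear function $s\mapsto\max_Bp^{x_s}(B)$ is affine on each $[s_{a-1},s_a]$. Let $B_a$ attain the maximum throughout that interval. Comparing slopes, $B_a$ minimizes $\delta(B)$ over $M_p(x_{s_{a-1}})$ and maximizes $\delta(B)$ over $M_p(x_{s_a})$. Now $\delta(B)$ is strictly increasing in the Gale order. By (F3), $B_a$ is the least basis of the first matroid and the greatest basis of the second. Hence $B_1\ge\dots\ge B_N$, and we can take $I=B_1$.
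\end{proof}

Let $p_I$ be the Pl\"ucker vector of the $m\times d$ matrix
\begin{equation}\label{eq:AI}
A^I_{k,j}=\min(\mu_j-\mu_{i_k},\ \nu_j-\nu_{i_k}).
\end{equation}

\begin{theorem}\label{thm:unique}
Up to an additive constant, $p_I$ is the only tropical Pl\"ucker vector $p$ with $M_p(\mu)=M_{\ge I}$ and $M_p(\nu)=M_{\le I}$.
\end{theorem}

\begin{proof}
Put $\gamma_a=\delta_{a+1}-\delta_a>0$ for $a\in[d-1]$, and $h_B(a)=|B\cap[a]|-|I\cap[a]|$ for $0\le a\le d$. Then $B\ge I$ means $h_B\le0$, and $B\le I$ means $h_B\ge0$. Write $h_\pm=\max(\pm h,0)$.

\emph{Existence.} We have $A^I_{k,j}=\mu_j-\mu_{i_k}-\sum_{j\le a<i_k}\gamma_a$. For a bijection $\pi:[m]\to B$, at least $h_B(a)_+$ indices $k$ satisfy $\pi(k)\le a<i_k$. The increasing bijection gives equality for all $a$. Hence
\[
p_I(B)=\mu(B)-\mu(I)-\sum_a\gamma_ah_B(a)_+ .
\]
For $S\subseteq[d-1]$, define $x^S\in\RR^d$ by $x_j^S=\mu_j+\sum_{a\in S,\,a<j}\gamma_a$. Then
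\[
x^S(B)-x^S(I)=\mu(B)-\mu(I)-\sum_{a\in S}\gamma_ah_B(a),
\]
and therefore
\[
p_I(B)-x^S(B)=-x^S(I)-\sum_{a\notin S}\gamma_ah_B(a)_+-\sum_{a\in S}\gamma_ah_B(a)_- .
\]
It follows that
\begin{equation}\label{eq:cells}
M_{p_I}(x^S)=\{B:\ h_B\ge0\text{ on }S,\ h_B\le0\text{ off }S\}.
\end{equation}
Since $x^\emptyset=\mu$ and $x^{[d-1]}=\nu-\delta_1\mathbf 1$, the vector $p_I$ has the required matroids.

\emph{Uniqueness.} Let $p$ have the same two matroids, and normalize it by $p(I)=p_I(I)$. Then $p=p_I$ on all sets comparable with $I$. These include all sets adjacent to $I$. By (F1) and \eqref{eq:cells}, $I\in M_p(x^S)$ for every $S$.

Given $B$, let $S=\{a:h_B(a)>0\}$ and $x=x^S$. Then $p^x(B)\le p^x(I)=p_I^x(I)=p_I^x(B)$. As $B$ is arbitrary, $p\le p_I$ everywhere. Consequently $M_p(x)\subseteq M_{p_I}(x)$.

It remains to show that $B\in M_p(x)$, since this gives $p(B)=p_I(B)$. There are $m$-subsets $B^+$ and $B^-$ with $h_{B^+}=\max(h_B,0)$ and $h_{B^-}=\min(h_B,0)$. They are comparable with $I$ and lie in $M_{p_I}(x)$, so they lie in $M_p(x)$. Let $0=a_0<\dots<a_e=d$ be the zeros of $h_B$. By \eqref{eq:cells}, every $B'\in M_p(x)$ has $h_{B'}(a_k)\le0$ for all $k$. Hence
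\[
N=\{B'\in M_p(x):h_{B'}(a_k)=0\text{ for all }k\}
\]
contains $B^\pm$ and is the set of maximizers of $\sum_k|B'\cap[a_k]|$ on $M_p(x)$. This function is linear in the indicator vector of $B'$, so $N$ is a matroid by (F1). The number of elements that a basis of $N$ has in an interval $(a_{k-1},a_k]$ does not depend on the basis. So $N$ is the direct sum of its restrictions to these intervals. On each interval $h_B$ does not change sign, so $B$ agrees there with $B^+$ or with $B^-$. Thus $B\in N\subseteq M_p(x)$.
\end{proof}

\subsection{Probabilistic setting: the limit of the best-fit space}
We first show that the pairs of matroids in Theorem \ref{thm:unique} are the cheapest ones.

\begin{lemma}\label{lem:schubert}
Let $N$ be $M_{\le I}$ or $M_{\ge I}$, and let $M\subsetneq N$ be a loopless matroid. Then $\kappa(M)>\kappa(N)$.
\end{lemma}

\begin{proof}
Reversing the order of the coordinates does not change $\kappa$, so let $N=M_{\le I}$. Let $I'=\{i'_1<\dots<i'_m\}$ be the greatest basis of $M$. Then $M\subseteq M_{\le I'}\subseteq N$.

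Apply (F2) to $M$ and the matrix with $Q_{aa}=0$, $Q_{ab}=-1$ for $b<a$, and $Q_{ab}=-\infty$ for $b>a$. The number $\tdet Q_{B',B}\le0$ is finite exactly when $B\le B'$, and zero exactly when $B=B'$. We obtain a vector $q$ with $\ul q=M_{\le I'}$ and $M_q(0)=M$.

Next let $A_{k,b}$ be $0$ for $b\le i_k'$, $-1$ for $i'_k<b\le i_k$, and $-\infty$ for $b>i_k$. Then $p_A$ has support $N$, and $M_{p_A}(0)=M_{\le I'}$. Lemma \ref{lem:strict}, applied to $q$ and to $p_A$, gives $\kappa(M)\ge\kappa(M_{\le I'})\ge\kappa(N)$. At least one inequality is strict because $M\ne N$.
\end{proof}

The next lemma holds for any rank $m$ and any number $l$ of centers, in any position. Put
\[
K(p)=\sum_{k=1}^lw_k\,\kappa\bigl(M_p(\mu^k)\bigr).
\]
This function takes finitely many values, and $K(p)<\infty$ exactly when $L_p$ contains all the centers. A best fit depends on $\sigma$ and may have features of size comparable to $\sigma$ near a center. Theorem \ref{thm:anderson} shows that such features bring no gain to first order.

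\begin{lemma}\label{lem:reduction}
Suppose that $K^*=\min_pK(p)$ is finite and is attained by some $p_A$. Let $(p_\sigma)$ be an asymptotic best fit. Then $R_\sigma(p_\sigma)/\sigma\to K^*$ as $\sigma\to0$, and every limit point of $p_\sigma$ minimizes $K$.
\end{lemma}

\begin{proof}
If $\mu\in L_p$, then $D_p(\mu+\sigma Z)/\sigma\le\dtr(Z,0)$. So \eqref{eq:scale}, \eqref{eq:limit} and dominated convergence give $R_\sigma(p_A)/\sigma\to K^*$. Hence $\limsup_{\sigma\to0}R_\sigma(p_\sigma)/\sigma\le K^*$. Since $\mathcal P$ is compact, both assertions follow once we prove, for every point $\mu$,
\begin{equation}\label{eq:liminf}
\liminf_{n\to\infty}\frac{\EE[D_{p_n}(\mu+\sigma_nZ)]}{\sigma_n}\ge\kappa\bigl(M_p(\mu)\bigr)\qquad\text{whenever }p_n\to p,\ \sigma_n\to0 .
\end{equation}
Translate so that $\mu=0$, normalize by $\max p_n=\max p=0$, and let $M=M_p(0)$. If $M$ has a loop, then $D_{p_n}(0)\to D_p(0)>0$. Since $D_{p_n}(\sigma_nZ)\ge D_{p_n}(0)-\sigma_n\dtr(Z,0)$, the left side of \eqref{eq:liminf} is infinite.

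Let $M$ be loopless. Choose $\eta>0$ with $p<-\eta$ off $M$. For large $n$ we have $p_n<-\eta$ off $M$, and $-\eta/2<p_n\le0$ on $M$. Let $q_n$ equal $p_n$ on $M$ and $-\infty$ elsewhere. For $B,B'\in M$, the left side of \eqref{eq:exch} for $p_n$ exceeds $-\eta$, so both sets on the right side belong to $M$. Hence $q_n$ is a tropical Pl\"ucker vector with support $M$.

If $\sum_i|x_i|\le\eta/2$, then $p_n^x$ is larger on every basis of $M$ than on every other set. As $M$ is loopless, \eqref{eq:dist} gives $D_{p_n}(x)=D_{q_n}(x)$ for such $x$. By \eqref{eq:scale} and the second inequality in \eqref{eq:chain}, for each $r>0$,
\[
\PP\bigl(D_{p_n}(\sigma_nZ)>\sigma_nr\bigr)\ge\PP\bigl(D_{q_n/\sigma_n}(Z)>r\bigr)-o(1)\ge\PP\bigl(D_M(Z)>r\bigr)-o(1).
\]
Integrating over $r$ with Fatou's lemma proves \eqref{eq:liminf}.
\end{proof}

\begin{theorem}\label{thm:two}
Let $2\le m<d$, and let $(p_\sigma)$ be an asymptotic best fit to $w_1N(\mu,\sigma^2\mathbb I)+w_2N(\nu,\sigma^2\mathbb I)$, where the entries of $\nu-\mu$ are strictly increasing. Then
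\begin{equation}\label{eq:two}
\lim_{\sigma\to0}\frac{R_\sigma(p_\sigma)}\sigma=\min_{|I|=m,\ 1,d\in I}\bigl\{w_1\kappa(M_{\ge I})+w_2\kappa(M_{\le I})\bigr\}.
\end{equation}
Every limit point of $p_\sigma$ is the Pl\"ucker vector of the matrix \eqref{eq:AI} for a minimizing $I$. In particular, if only one $I$ attains the minimum, then $p_\sigma\to p_I$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:unique}, the expression in braces is $K(p_I)$, and it is finite when $1,d\in I$. Let $K(p)<\infty$, and choose $I$ by Lemma \ref{lem:gale}. The matroids $M_p(\mu)$ and $M_p(\nu)$ are loopless, so $1,d\in I$. By Lemma \ref{lem:schubert}, $K(p)\ge K(p_I)$, with equality only if $M_p(\mu)=M_{\ge I}$ and $M_p(\nu)=M_{\le I}$. In that case $p=p_I$ by Theorem \ref{thm:unique}. So the minimizers of $K$ are exactly the Stiefel vectors $p_I$ with $I$ minimizing in \eqref{eq:two}. Now apply Lemma \ref{lem:reduction}.
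\end{proof}

\begin{remark}
The value \eqref{eq:two} and the minimizing sets $I$ depend only on $d$, $m$ and the weights. They do not depend on the centers.
\end{remark}

\begin{example}
For $m=2$ the only choice is $I=\{1,d\}$. Up to a constant, $p_I(\{a,b\})=\max(\mu_a+\nu_b,\mu_b+\nu_a)$, which is the line of \cite[Theorem 17]{MY}. So the best-fit line converges to it. The distance to the tropical linear space of either matroid is the range of $d-1$ of the coordinates. The limit \eqref{eq:two} is therefore $\kappa_{1,d-1}$, the expected range of $d-1$ standard normal variables.
\end{example}

\begin{example}
Let $d=4$, $m=3$ and $w_1>w_2$. Infinitely many tropical planes contain both centers. The candidates $I=\{1,2,4\}$ and $I=\{1,3,4\}$ have costs $w_1g(3)+w_2g(2)$ and $w_1g(2)+w_2g(3)$, and the first is smaller. The best-fit plane converges to $H_\omega$ with $\omega=(-\mu_1,-\mu_2,-\mu_3,\ \nu_3-\mu_3-\nu_4)$. Its expected residual is $\sigma(3w_1+4w_2)/(2\sqrt\pi)+o(\sigma)$.
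\end{example}

\section{Mixture of three or more Gaussians fitted by tropical hyperplanes over $\TT$}\label{sec:many}

Let $m=d-1$ and $l\le d-1$. We assume that the centers are in \emph{general position}: in every square submatrix of the $l\times d$ matrix $(\mu_j^k)$, a single permutation attains the tropical determinant. For $l=2$ this is the condition of Section \ref{sec:two}.

\subsection{Deterministic setting: hyperplanes through given points}
For $\omega\in(\RR\cup\{-\infty\})^d$, not identically $-\infty$, let $S_k(\omega)$ be the set of positions at which $\omega+\mu^k$ is maximal. Let
\[
\mathcal N=\Bigl\{n\in\mathbb Z^l:\ n_k\ge2,\ \sum_kn_k=d+l-1\Bigr\}.
\]
For $n\in\mathcal N$, let $A^n$ be the $(d-1)\times d$ matrix having $n_k-1$ rows equal to $\mu^k$ for each $k$. Its Stiefel tropical linear space is the hyperplane with normal vector $\omega^n_j=p_{A^n}([d]-j)$. The next lemma is essentially the known description of the vertices of a generic tropical hyperplane arrangement by their coarse types \cite{Pos,DJS}. We prove the form that we need.

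\begin{lemma}\label{lem:tree}
Every $\omega$ satisfies $\sum_k|S_k(\omega)|\le d+l-1$. For $n\in\mathcal N$, we have $|S_k(\omega)|=n_k$ for all $k$ if and only if $\omega\in\omega^n+\RR\mathbf 1$.
\end{lemma}

\begin{proof}
Join $k\in[l]$ to $j\in[d]$ when $j\in S_k(\omega)$. A cycle in this bipartite graph would give two optimal permutations for the square submatrix on its vertices. So the graph is a forest, which gives the inequality.

Subtract $\mu^k$ from every row of $A^n$, so that $n_k-1$ rows become zero. Then $S_k(\omega^n)$ is the set of columns left unused by some maximum-weight assignment of the rows to distinct columns. In such an assignment, any zero row can be moved to the unused column. Hence $|S_k(\omega^n)|\ge n_k$ for all $k$, and the inequality forces equality.

Conversely, suppose that $|S_k(\omega)|=n_k$ for all $k$. Then the graph is a spanning tree, so all $\omega_j$ are finite. Put $\lambda_k=\max_j(\omega_j+\mu_j^k)$. Any assignment of the rows of $A^n$ to $[d]-j$ has weight at most $\sum_k(n_k-1)\lambda_k-\omega([d]-j)$. Root the tree at the column $j$, and assign the copies of $\mu^k$ to the $n_k-1$ children of $k$. This attains the bound. So $\omega_j^n-\omega_j$ does not depend on $j$.
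\end{proof}

\subsection{Probabilistic setting: the limit of the best-fit hyperplane}

\begin{theorem}\label{thm:many}
Let $m=d-1$, and let $(p_\sigma)$ be an asymptotic best fit to $\sum_{k=1}^lw_kN(\mu^k,\sigma^2\mathbb I)$, with $l\le d-1$ centers in general position. Then
\[
\lim_{\sigma\to0}\frac{R_\sigma(p_\sigma)}\sigma=\min_{n\in\mathcal N}\sum_{k=1}^lw_k\,g(n_k),
\]
and every limit point of $p_\sigma$ equals $p_{A^n}$ for a minimizing $n$. For $w$ outside a finite union of linear hyperplanes, the minimizing $n$ is unique and $p_\sigma\to p_{A^n}$.
\end{theorem}

\begin{proof}
By Example \ref{ex:g}, the value of $K$ at $H_\omega$ is $\sum_kw_kg(|S_k(\omega)|)$. If it is finite, then all $|S_k(\omega)|\ge2$. By Lemma \ref{lem:tree} there is then $n\in\mathcal N$ with $|S_k(\omega)|\le n_k$ for all $k$. Since $g$ is strictly decreasing, the value is at least $\sum_kw_kg(n_k)=K(p_{A^n})$. By Lemma \ref{lem:tree} again, equality holds only for $\omega\in\omega^n+\RR\mathbf 1$. Lemma \ref{lem:reduction} now gives the first two assertions. Finally, $g$ is injective, so distinct $n$ give distinct linear forms in $w$.
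\end{proof}

\section{Discussion}

In Euclidean PCA, all subspaces of a given dimension through the mean fit an isotropic Gaussian equally well. In tropical PCA there is exactly one best fit in each dimension, and it does not depend on the variance. For the mixtures treated here, passing through the centers is in general not enough to be a limit of best fits. The limit is selected by the matroids at the centers, weighted by the mixing proportions.

Some symmetry of the noise is needed in Theorem \ref{thm:main}. For $X=(Z_1,\varepsilon Z_2,\varepsilon Z_3)$, the expected distance to $H_{(-\infty,0,0)}$ is $2\varepsilon/\sqrt\pi$, while the expected distance to $H_0$ tends to $1/\sqrt{2\pi}$ as $\varepsilon\to0$. We have not determined the best fit for a general covariance matrix, including the correlated examples of \cite{MY}. Our results on mixtures concern only the limit $\sigma\to0$. For three or more centers and $m<d-1$, it remains open to describe the minimizers of $K$ in general.

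\begin{thebibliography}{99}
\bibitem{AGQS} M. Akian, S. Gaubert, Y. Qi and O. Saadi, Tropical linear regression and mean payoff games: or, how to measure the distance to equilibria, \emph{SIAM J. Discrete Math.} 37 (2023).
\bibitem{And} T. W. Anderson, The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities, \emph{Proc. Amer. Math. Soc.} 6 (1955), 170--176.
\bibitem{BMN} J. Bonin, A. de Mier and M. Noy, Lattice path matroids: enumerative aspects and Tutte polynomials, \emph{J. Combin. Theory Ser. A} 104 (2003), 63--94.
\bibitem{DN} H. A. David and H. N. Nagaraja, \emph{Order Statistics}, 3rd ed., Wiley, 2003.
\bibitem{DJS} A. Dochtermann, M. Joswig and R. Sanyal, Tropical types and associated cellular resolutions, \emph{J. Algebra} 356 (2012), 304--324.
\bibitem{DW} A. Dress and W. Wenzel, Valuated matroids, \emph{Adv. Math.} 93 (1992), 214--250.
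\bibitem{FR} A. Fink and F. Rinc\'on, Stiefel tropical linear spaces, \emph{J. Combin. Theory Ser. A} 135 (2015), 291--331.
\bibitem{Gale} D. Gale, Optimal assignments in an ordered set: an application of matroid theory, \emph{J. Combin. Theory} 4 (1968), 176--180.
\bibitem{JSY} M. Joswig, B. Sturmfels and J. Yu, Affine buildings and tropical convexity, \emph{Albanian J. Math.} 1 (2007), 187--211.
\bibitem{MO} A. W. Marshall and I. Olkin, Majorization in multivariate distributions, \emph{Ann. Statist.} 2 (1974), 1189--1200.
\bibitem{MY} K. Miura and R. Yoshida, Pl\"ucker coordinates of the best-fit Stiefel tropical linear space to a mixture of Gaussian distributions, arXiv:2112.11893.
\bibitem{Mur} K. Murota, \emph{Matrices and Matroids for Systems Analysis}, Springer, 2000.
\bibitem{PYZ} R. Page, R. Yoshida and L. Zhang, Tropical principal component analysis on the space of phylogenetic trees, \emph{Bioinformatics} 36 (2020), 4590--4598.
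\bibitem{Pos} A. Postnikov, Permutohedra, associahedra, and beyond, \emph{Int. Math. Res. Not.} (2009), 1026--1106.
\bibitem{Rin} F. Rinc\'on, Local tropical linear spaces, \emph{Discrete Comput. Geom.} 50 (2013), 700--713.
\bibitem{Spe} D. Speyer, Tropical linear spaces, \emph{SIAM J. Discrete Math.} 22 (2008), 1527--1558.
\bibitem{Tsi} B. Tsirelson, Expected difference of order statistics in terms of hazard rate, arXiv:1911.06870.
\bibitem{vdV} A. W. van der Vaart, \emph{Asymptotic Statistics}, Cambridge University Press, 1998.
\bibitem{Vil} C. Villani, \emph{Optimal Transport: Old and New}, Springer, 2009.
\bibitem{YZZ} R. Yoshida, L. Zhang and X. Zhang, Tropical principal component analysis and its application to phylogenetics, \emph{Bull. Math. Biol.} 81 (2019), 568--597.
\end{thebibliography}

\end{document}
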